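# A short proof of finite length for the stochastic two-step inertial Bregman PALM algorithm, with a corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Zhao and Dong state that, for a semialgebraic objective and any variance-reduced gradient estimator, bounded STiBPALM iterates have finite expected length and converge to a critical point. We show that this is false as stated, and we give a short proof of a corrected theorem that covers SAGA and SARAH. The proof applies Jensen's inequality to one explicit function of two variables. It needs no Kurdyka–Łojasiewicz (KŁ) inequality in expectation and no assumption on the limiting objective value. The correction strengthens the definition of variance reduction and lets the step size depend on the KŁ exponent. Two counterexamples show that neither change can be omitted.

AMS Mathematics Subject Classification: 49J52, 65K10, 90C15, 90C26.

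## 1 Introduction

This paper concerns the two-block problem
$$\min_{x\in\mathbb R^l,\ y\in\mathbb R^m}\ \Phi(x,y)=f(x)+H(x,y)+g(y),\qquad H=\frac1n\sum_{i=1}^nH_i. \tag{1.1}$$
Here $f$ and $g$ are proper and lower semicontinuous, and each $\nabla H_i$ is Lipschitz on bounded sets. Nothing is assumed convex. Sparse nonnegative matrix factorization and blind deconvolution are typical instances.

Bolte, Sabach and Teboulle [2] introduced proximal alternating linearized minimization (PALM) for (1.1) and derived finite length from the KŁ property. Pock and Sabach [3] added inertia. Driggs et al. [4] replaced the partial gradients by variance-reduced estimators such as SAGA [10] and SARAH [11], and Hertrich and Steidl [5] combined these two ideas. Guo, Zhao and Dong [1] then proposed STiBPALM, which has two inertial steps and Bregman distances. In the notation of Section 3, they assume
$$\theta>L+2\alpha_1+2\alpha_2+2\sqrt{10W+4L^2(\gamma_1^2+\gamma_2^2)}. \tag{1.2}$$
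Their main theorem [1, Theorem 4.1] concerns semialgebraic $\Phi$ and bounded iterates $z_k$. It asserts that $\sum_k\mathbb E\|z_{k+1}-z_k\|<\infty$ unless a critical point is reached in finitely many steps, and that $z_k$ converges in expectation to a critical point.

That proof rests on a KŁ inequality in expectation [1, Lemma 4.4], taken from [4, Lemma 4.5]. Zhang [6] found an error in the proof of the latter and showed that such an inequality does not follow from the usual descent and relative-error conditions. That paper, the closest earlier work, obtains almost sure finite length provided that the objective values tend to a deterministic constant. Fest, Repetti and Chouzenoux [7] allow a random limit, but assume that the Lyapunov sequence eventually stays above it. Both apply the KŁ inequality pointwise before conditioning, as we do. The remaining difficulty is that a trajectory may fall below a critical value and be pushed back by noise. Dereich and Kassing [8] treat this difficulty for stochastic gradient descent.

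Our contributions are the following.

(1) We prove finite expected length and convergence for *strongly* variance-reduced estimators, which include SAGA and SARAH (Theorem 4.1). Every KŁ exponent $\vartheta$ is covered, with a step size depending on $\vartheta$. For $\vartheta\le0.618$, condition (1.2) suffices. One calculus lemma (Lemma 2.2) replaces the limit-set analysis, the KŁ inequality in expectation and the multistep square-root recursions of [1].

(2) If the KŁ inequality in expectation is taken as a hypothesis, a few lines give finite length, convergence and rates for the original class of estimators, under a condition weaker than (1.2) (Theorem 4.2).

(3) We disprove both parts of [1, Theorem 4.1] as printed (Section 5). For this reason we do not prove that statement at its full printed strength.

Section 2 contains two elementary lemmas, and Section 3 describes the algorithm. The convergence proof is in Section 4 and the counterexamples are in Section 5. The appendix treats SAGA and SARAH.

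## 2 Preliminaries

We write $t_+=\max\{t,0\}$, and $C$ denotes a deterministic constant that is independent of $k$ and may change from line to line. The limiting subdifferential is denoted by $\partial$. We use Fermat's rule and the following standard facts [2, 14].

- $\partial\Phi=(\nabla_xH+\partial f)\times(\nabla_yH+\partial g)$.
- If $z_k\to z$, $\Phi(z_k)\to\Phi(z)$ and $\operatorname{dist}(0,\partial\Phi(z_k))\to0$, then $0\in\partial\Phi(z)$.
- If $\nabla F$ is $L$-Lipschitz, then $F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\frac L2\|x'-x\|^2$ (the descent lemma).
- If $\phi$ is differentiable and $\theta$-strongly convex, then $D_\phi(x',x):=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle\ge\frac\theta2\|x'-x\|^2$.

**Definition 2.1** (KŁ exponent). A proper lower semicontinuous function $F$ has KŁ exponent $\vartheta\in[0,1)$ on a set $D$ if every $\bar z\in D\cap\operatorname{dom}F$ admits $C,\eta>0$ such that
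$$|F(z)-F(\bar z)|^\vartheta\le C\operatorname{dist}(0,\partial F(z)) \tag{2.1}$$
whenever $\|z-\bar z\|<\eta$ and $0<|F(z)-F(\bar z)|<\eta$.

This is the two-sided form of the inequality, whereas [1] states it only for $F(z)>F(\bar z)$. Every proper lower semicontinuous semialgebraic function has such an exponent on every bounded set [9, Corollary 9, Theorem 11 and Corollary 12]. An exponent can always be increased, so we take $\vartheta\in[\frac12,1)$ throughout.

The first lemma is a version of the uniformized KŁ property of [2] with several levels, as in [7, 8].

**Lemma 2.1.** *Let $K$ be compact, let $F|_K$ be finite and continuous, and let $F$ have KŁ exponent $\vartheta$ on $K$. Then there is a finite set $\mathcal V\subset\mathbb R$ such that*
$$\min_{\omega\in\mathcal V}|F(z)-\omega|^\vartheta\le C\operatorname{dist}(0,\partial F(z))\qquad(z\in K).$$

*Proof.* By continuity, (2.1) holds on a relative neighborhood of each $\bar z\in K$. Take a finite subcover and let $\mathcal V$ consist of the corresponding values $F(\bar z)$. ∎

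The usual KŁ argument applies the concave function $t^{1-\vartheta}$ to a nonnegative gap. Our gap will be $X+B$, where $X$ is the height above a critical value and $B\ge0$ is a reserve for future gradient errors. Since $X$ can be negative, we continue $t^{1-\vartheta}$ by its tangent line below a threshold proportional to $-X$. The use of a special function with prescribed concavity is in the spirit of Burkholder's method [13].

**Lemma 2.2.** *Let $0<q<1-\vartheta$. There is a continuous function $U:\mathbb R\times[0,\infty)\to\mathbb R$, increasing in each variable and concave in the second, such that $|U(X,B)|\le C(|X|+B)^{1-\vartheta}$ and*
$$U(X+\Delta,B)\le U\big(X,(B+\max\{\Delta,q\Delta\})_+\big)\qquad(\Delta\in\mathbb R), \tag{2.2}$$
$$U(X,(1-\delta)B)\le U(X,B)-\frac{\delta(1-\vartheta)B}{(|X|+B)^\vartheta}\qquad(0<\delta<1), \tag{2.3}$$
*where $0/0=0$.*

*Proof.* Define $\tau\in(0,1)$ by $\vartheta(1+\tau)=1-q$. Put $U(0,0)=0$ and, elsewhere,
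$$U(X,B)=\vartheta t^{1-\vartheta}+(1-\vartheta)t^{-\vartheta}(X+B),\qquad t=\max\{X+B,-\tau X\}.$$
We have $0<t\le|X|+B$ and $-1/\tau\le(X+B)/t\le1$. This gives the bound on $|U|$ and continuity at the origin. In both cases of the maximum, differentiation gives
$$\partial_BU=(1-\vartheta)t^{-\vartheta},\qquad \frac{\partial_XU}{\partial_BU}=1-\vartheta\tau\Big(1-\frac{X+B}t\Big)\in[q,1].$$
Since $t$ is nondecreasing in $B$, the first formula yields concavity and (2.3).

The second formula shows that $U$ is nondecreasing in the directions $(-1,1)$, $(1,-q)$ and $(1,0)$. To obtain (2.2), start at $(X+\Delta,B)$ and move until the first coordinate equals $X$. If $\Delta\ge0$, move along $(-1,1)$. If $\Delta<0$, move along $(1,-q)$, and continue along $(1,0)$ if the second coordinate reaches zero. ∎

## 3 The stochastic two-step inertial Bregman PALM algorithm

**Algorithm 3.1** (STiBPALM [1]). Let $z_0=(x_0,y_0)\in\operatorname{dom}\Phi$, and put $z_k=z_0$ for $k<0$. For $j=1,2$, take $\gamma_{jk},\mu_{jk}\in[0,\gamma_j]$ and $\alpha_{jk},\beta_{jk}\in[0,\alpha_j]$. For $k\ge0$, compute
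$$\begin{aligned}
u_k&=x_k+\gamma_{1k}(x_k-x_{k-1})+\gamma_{2k}(x_{k-1}-x_{k-2}),\\
x_{k+1}&\in\arg\min_x\big\{f(x)+D_{\phi_1}(x,x_k)+\langle x,\widetilde\nabla_x(u_k,y_k)+\alpha_{1k}(x_{k-1}-x_k)+\alpha_{2k}(x_{k-2}-x_{k-1})\rangle\big\},\\
v_k&=y_k+\mu_{1k}(y_k-y_{k-1})+\mu_{2k}(y_{k-1}-y_{k-2}),\\
y_{k+1}&\in\arg\min_y\big\{g(y)+D_{\phi_2}(y,y_k)+\langle y,\widetilde\nabla_y(x_{k+1},v_k)+\beta_{1k}(y_{k-1}-y_k)+\beta_{2k}(y_{k-2}-y_{k-1})\rangle\big\}.
\end{aligned}$$

The hypotheses of [1] listed next remain in force throughout.

**Assumption 3.1.**

(i) $\Phi\ge\underline\Phi>-\infty$.

(ii) The maps $\nabla_xH_i(\cdot,y_k)$ and $\nabla_yH_i(x_k,\cdot)$ are $L$-Lipschitz for all $i$ and $k$.

(iii) The kernels $\phi_1,\phi_2$ are $\theta$-strongly convex and have Lipschitz gradients.

(iv) The iterates $z_k=(x_k,y_k)$ lie in a deterministic closed ball $D$.

Let $M$ be a common Lipschitz constant of the $\nabla H_i$ on a bounded set containing all the points $z_k$, $(u_k,y_k)$ and $(x_{k+1},v_k)$. Let $\mathbb E_k$ be the expectation conditional on the first $k$ iterations. We abbreviate
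$$d_k=\|z_k-z_{k-1}\|,\qquad S_k=d_{k+1}^2+d_k^2+d_{k-1}^2+d_{k-2}^2,$$
$$\varepsilon_k^x=\widetilde\nabla_x(u_k,y_k)-\nabla_xH(u_k,y_k),\qquad \varepsilon_k^y=\widetilde\nabla_y(x_{k+1},v_k)-\nabla_yH(x_{k+1},v_k),$$
and $e_k=\|(\varepsilon_k^x,\varepsilon_k^y)\|$, with $e_{-1}=0$.

**Definition 3.1** (variance-reduced estimators). Let $V_1,V_\Upsilon\ge0$ and $\rho\in(0,1]$, and let $\Upsilon_k\ge0$ be adapted and integrable. Put
$$P_k=e_k^2-V_1S_k,\qquad Q_k=\Upsilon_{k+1}-V_\Upsilon S_k,\qquad W=V_1+V_\Upsilon/\rho.$$
The estimator is *variance-reduced* with these data if
$$\mathbb E_kP_k\le\Upsilon_k,\qquad \mathbb E_kQ_k\le(1-\rho)\Upsilon_k. \tag{3.1}$$
It is *strongly variance-reduced* if (3.1) holds with $(P_k)_+$ and $(Q_k)_+$ in place of $P_k$ and $Q_k$.

Condition (3.1) is the mean-square part of [1, Definition 3.4]. As in [6], the other parts of that definition are not needed. The positive parts prevent a long step on one outcome from paying for an error on a different outcome.

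We recall the two standard estimators. The blocks use independent uniform minibatches $I_k^x,I_k^y$ of size $b$. We give the formulas for $x$; those for $y$ are analogous.

**Definition 3.2** (SAGA). Let $\varphi_0^i=x_0$. Put $\varphi_{k+1}^i=u_k$ if $i\in I_k^x$, and $\varphi_{k+1}^i=\varphi_k^i$ otherwise. Then
$$\widetilde\nabla_x(u_k,y_k)=\frac1b\sum_{i\in I_k^x}\big(\nabla_xH_i(u_k,y_k)-\nabla_xH_i(\varphi_k^i,y_k)\big)+\frac1n\sum_{i=1}^n\nabla_xH_i(\varphi_k^i,y_k).$$
The stored points for $y$ are denoted by $\xi_k^i$.

**Definition 3.3** (SARAH). Fix $p>1$. Exact gradients are used at $k=0$ and, independently with probability $1/p$, at each later iteration. Otherwise
$$\widetilde\nabla_x(u_k,y_k)=\widetilde\nabla_x(u_{k-1},y_{k-1})+\frac1b\sum_{i\in I_k^x}\big(\nabla_xH_i(u_k,y_k)-\nabla_xH_i(u_{k-1},y_{k-1})\big).$$

**Proposition 3.1.** *Let $G=(1+\gamma_1)^2+\gamma_1^2+2\gamma_2^2$. SAGA is strongly variance-reduced with $W=6n^2L^2G/b^3$. SARAH is strongly variance-reduced with $W=M^2\big(5+(p-1)(5+G)\big)$.*

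The proof is in the appendix.

## 4 Convergence analysis under the KŁ property

Set $c_j=\alpha_j+L\gamma_j$ for $j=1,2$, and
$$a=\frac{\theta-L}2-c_1-c_2,\qquad X_k=\Phi(z_k)+\frac{c_1+c_2}2d_k^2+\frac{c_2}2d_{k-1}^2,\qquad \Delta_k=X_{k+1}-X_k.$$
For $q=1$, the next lemma is the usual Lyapunov estimate of [1, 4]. For $q<1$, it says that a fraction $q$ of each decrease of $X_k$ is enough to pay for the errors.

**Lemma 4.1** ($\ell_2$ summability). *Let the estimator be variance-reduced, and let $q\in(0,1]$ satisfy*
$$a>\frac{1+q}{\sqrt q}\sqrt W. \tag{4.1}$$
*Then there are $\delta\in(0,1)$ and adapted integrable variables $B_k\ge0$ with*
$$e_{k-1}^2+d_k^2+d_{k-1}^2+d_{k-2}^2\le CB_k \tag{4.2}$$
*such that $Y_k=B_{k+1}+\max\{\Delta_k,q\Delta_k\}$ satisfies $\mathbb E_kY_k\le(1-\delta)B_k$. In particular,*
$$\mathbb E_k[X_{k+1}+B_{k+1}]\le X_k+B_k-\delta B_k, \tag{4.3}$$
*and $\sum_k\mathbb EB_k<\infty$. If the estimator is strongly variance-reduced, then also $\mathbb E_k[(Y_k)_+]\le(1-\delta)B_k$.*

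*Proof.* Compare $x_{k+1}$ with $x_k$ in the first subproblem and add the descent lemma for $H(\cdot,y_k)$. This gives
$$\begin{aligned}\Phi(x_{k+1},y_k)\le{}&\Phi(z_k)-\frac{\theta-L}2\|x_{k+1}-x_k\|^2\\&+\|x_{k+1}-x_k\|\big(\|\varepsilon_k^x\|+c_1\|x_k-x_{k-1}\|+c_2\|x_{k-1}-x_{k-2}\|\big).\end{aligned}$$
Add the corresponding inequality for $y$. By Cauchy–Schwarz, the product terms sum to at most $d_{k+1}(e_k+c_1d_k+c_2d_{k-1})$. Since $2d_{k+1}d_j\le d_{k+1}^2+d_j^2$, we obtain
$$\Delta_k\le d_{k+1}e_k-ad_{k+1}^2.$$
By (3.1), $e_k^2$ is integrable. Hence so is $X_k\ge\underline\Phi$.

Put $\lambda=(1+q)/(4a)$ and $W'=a^2q/(1+q)^2$, so that $W'>W$. For $s\in\{q,1\}$, Young's inequality gives $sd_{k+1}e_k\le\lambda e_k^2+\frac{as^2}{1+q}d_{k+1}^2$, and $s^2-(1+q)s=-q$. Therefore
$$\max\{\Delta_k,q\Delta_k\}\le\lambda(e_k^2-4W'd_{k+1}^2).$$
Choose $\epsilon>0$ with $(1+2\epsilon)W\le(1-3\epsilon)W'$, and define
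$$T_k=3d_k^2+2d_{k-1}^2+d_{k-2}^2,\qquad B_k=\lambda\Big(\epsilon e_{k-1}^2+\frac{1+2\epsilon}\rho\Upsilon_k+W'T_k\Big).$$
Then (4.2) holds. Since $T_{k+1}-4d_{k+1}^2=T_k-S_k$ and $T_k\le3S_k$,
$$\begin{aligned}\frac{Y_k}\lambda&\le(1+\epsilon)e_k^2+\frac{1+2\epsilon}\rho\Upsilon_{k+1}+W'(T_k-S_k)\\&\le(1+\epsilon)P_k+\frac{1+2\epsilon}\rho Q_k+(1-\epsilon)W'T_k.\end{aligned}$$
By (3.1), the conditional expectation of the last line is at most
$$\Big(\frac{1+2\epsilon}\rho-\epsilon\Big)\Upsilon_k+(1-\epsilon)W'T_k\le(1-\delta)\frac{B_k}\lambda,\qquad\delta=\frac{\epsilon\rho}{1+2\epsilon}.$$
In the strong case, take positive parts term by term before conditioning. Finally, (4.3) follows from $B_{k+1}+\Delta_k\le Y_k$, and summing its expectation gives $\sum_k\mathbb EB_k<\infty$. ∎

**Lemma 4.2** (subgradient bound). *In the setting of Lemma 4.1,*
$$\operatorname{dist}(0,\partial\Phi(z_k))\le C\sqrt{B_k}\qquad(k\ge1). \tag{4.4}$$
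*Moreover, there is a deterministic compact set $K\subset D$ such that $\Phi|_K$ is finite and continuous, and $z_k\in K$ whenever $k\ge1$ and $B_k\le1$.*

*Proof.* Let $J(x,y)=f(x)+\phi_1(x)+g(y)+\phi_2(y)$. The two subproblems say that $z_k$ minimizes $J-\langle\pi_k,\cdot\rangle$, where
$$\pi_k^x=\nabla\phi_1(x_{k-1})-\nabla_xH(u_{k-1},y_{k-1})-\varepsilon_{k-1}^x+\alpha_{1,k-1}(x_{k-1}-x_{k-2})+\alpha_{2,k-1}(x_{k-2}-x_{k-3})$$
and $\pi_k^y$ is analogous. By Fermat's rule,
$$\pi_k+\nabla H(z_k)-(\nabla\phi_1(x_k),\nabla\phi_2(y_k))\in\partial\Phi(z_k).$$
The Lipschitz assumptions bound the norm of this vector by $C(e_{k-1}+d_k+d_{k-1}+d_{k-2})$. This proves (4.4).

If $B_k\le1$, then $\|\pi_k\|\le R$ for a deterministic $R$. Let $K$ be the set of $z\in D$ that minimize $J-\langle\pi,\cdot\rangle$ for some $\|\pi\|\le R$. This set is closed because $J$ is lower semicontinuous and the ball $\|\pi\|\le R$ is compact. For $z,z'\in K$, minimality gives $J(z)-J(z')\le R\|z-z'\|$. So $J|_K$ is continuous, and hence so is $\Phi|_K$. ∎

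**Theorem 4.1** (finite length). *Let $\Phi$ have KŁ exponent $\vartheta\in[\frac12,1)$ on $D$, as every semialgebraic $\Phi$ does for some $\vartheta$. Let the estimator be strongly variance-reduced, and suppose that*
$$a>\frac{2-\vartheta}{\sqrt{1-\vartheta}}\sqrt W. \tag{4.5}$$

(i) *We have $\sum_k\mathbb E\|z_{k+1}-z_k\|<\infty$. More precisely, there is a supermartingale $\Psi_k$, bounded from below, such that*
$$\sum_{k=j}^i\mathbb E\|z_k-z_{k-1}\|\le C(\mathbb E\Psi_j-\mathbb E\Psi_{i+1})\qquad(1\le j\le i).$$

(ii) *There is a random critical point $z^*$ of $\Phi$ such that $z_k\to z^*$ almost surely and $\mathbb E\|z_k-z^*\|\to0$.*

*Proof.* (i) By (4.5) and continuity, some $q\in(0,1-\vartheta)$ satisfies (4.1). For this $q$, take $B_k,Y_k,\delta$ from Lemma 4.1 and $U$ from Lemma 2.2. Take $\mathcal V$ from Lemma 2.1, applied to $\Phi$ on the set $K$ of Lemma 4.2. For $\omega\in\mathcal V$, put
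$$R_k^\omega=\frac{B_k}{(|X_k-\omega|+B_k)^\vartheta}.$$
Applying (2.2), Jensen's inequality and (2.3) in turn, we get
$$\begin{aligned}\mathbb E_kU(X_{k+1}-\omega,B_{k+1})&\le\mathbb E_kU(X_k-\omega,(Y_k)_+)\\&\le U(X_k-\omega,(1-\delta)B_k)\\&\le U(X_k-\omega,B_k)-\delta(1-\vartheta)R_k^\omega.\end{aligned} \tag{4.6}$$

Let $k\ge1$. If $B_k\le1$, then Lemmas 2.1 and 4.2 give an $\omega\in\mathcal V$ with $|\Phi(z_k)-\omega|^\vartheta\le C\sqrt{B_k}$. Since $0\le X_k-\Phi(z_k)\le CB_k$ and $B_k^\vartheta\le\sqrt{B_k}$, it follows that $(|X_k-\omega|+B_k)^\vartheta\le C\sqrt{B_k}$. If $B_k>1$, then $\sqrt{B_k}\le B_k$. In both cases
$$\sqrt{B_k}\le B_k+C\sum_{\omega\in\mathcal V}R_k^\omega. \tag{4.7}$$

Now define
$$\Psi_k=X_k+B_k+\sum_{\omega\in\mathcal V}U(X_k-\omega,B_k).$$
This variable is integrable. It is bounded from below because $X_k\ge\underline\Phi$, $B_k\ge0$ and $U$ is increasing. By (4.3), (4.6) and (4.7),
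$$\sqrt{B_k}\le C(\Psi_k-\mathbb E_k\Psi_{k+1}).$$
Take expectations, sum, and use $d_k\le C\sqrt{B_k}$.

(ii) By (i), the series $\sum_k(z_{k+1}-z_k)$ converges absolutely, both almost surely and in $L^1$. Let $z^*$ be the limit of $z_k$. Since $\sum_k\mathbb EB_k<\infty$, almost surely $B_k\to0$. By Lemma 4.2, $z_k\in K$ eventually, so $\Phi(z_k)\to\Phi(z^*)$. Also $\operatorname{dist}(0,\partial\Phi(z_k))\to0$ by (4.4). Hence $0\in\partial\Phi(z^*)$. ∎

**Remark 4.1** (the step size of [1]). We have
$$\big(\sqrt{5W}+L(\gamma_1+\gamma_2)\big)^2\le10W+4L^2(\gamma_1^2+\gamma_2^2).$$
Thus (1.2) implies $a>\sqrt{5W}$, which gives (4.5) whenever $\vartheta\le(\sqrt5-1)/2$.

For the two standard estimators, [1, Proposition 3.1] prescribes its own value $W_0$ of $W$ in (1.2). Put $G_0=1+2\gamma_1^2+\gamma_2^2$. Then $G\le2G_0$ and $5+G\le6.1G_0$.

- For SAGA, $W_0\ge816n^2L^2G_0/b^3\ge68W$. The step size of [1] therefore gives $a^2>340W$, which covers every $\vartheta\le0.997$.
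- For SARAH with $p\ge3$, $W_0=6(p-1/p)M^2G_0\ge0.9W$. The step size of [1] therefore gives $a^2>4.5W$, which covers every exponent up to $\frac12$.

Next we return to the original class of estimators. We assume, rather than deduce, the following consequence of the conclusion of [1, Lemma 4.4]:
$$(\mathbb E\Phi(z_k)-\Phi^*)_+^\vartheta\le C\,\mathbb E\operatorname{dist}(0,\partial\Phi(z_k))\quad\text{for all large }k,\qquad\Phi^*=\lim_k\mathbb E\Phi(z_k). \tag{4.8}$$

**Theorem 4.2.** *Let the estimator be variance-reduced and let $a>2\sqrt W$, which holds under (1.2). Then $\Phi^*$ exists. If (4.8) holds, then $\sum_k\mathbb E\|z_{k+1}-z_k\|<\infty$ and conclusion (ii) of Theorem 4.1 holds. Moreover, $\mathbb E\|z_k-z^*\|$ decays geometrically if $\vartheta=\frac12$, and is $O\big(k^{-(1-\vartheta)/(2\vartheta-1)}\big)$ if $\vartheta>\frac12$.*

*Proof.* Apply Lemma 4.1 with $q=1$. The sequence $\mathbb E[X_k+B_k]$ decreases to a finite limit, and this limit is $\Phi^*$ because $\mathbb EB_k\to0$. Put $r_k=\mathbb E[X_k+B_k]-\Phi^*\ge0$. Then $r_k\le(\mathbb E\Phi(z_k)-\Phi^*)_++C\,\mathbb EB_k$. For large $k$, (4.3), (4.4) and (4.8) give
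$$r_k-r_{k+1}\ge\delta\,\mathbb EB_k,\qquad r_k^\vartheta\le C\sqrt{\mathbb EB_k}.$$
By concavity of $r\mapsto r^{1-\vartheta}$,
$$\mathbb Ed_k\le C\sqrt{\mathbb EB_k}\le C\big(r_k^{1-\vartheta}-r_{k+1}^{1-\vartheta}\big).$$
This also holds when $r_k=0$, since then $\mathbb EB_k=0$. Summation gives finite length. Conclusion (ii) follows as before, with $\mathbb E\|z_k-z^*\|\le Cr_k^{1-\vartheta}$.

The rates follow as in [12] from $r_{k+1}\le r_k-cr_k^{2\vartheta}$, where $c>0$. For $\vartheta=\frac12$ this is geometric decay. For $\vartheta>\frac12$, convexity gives $r_{k+1}^{1-2\vartheta}\ge r_k^{1-2\vartheta}+c(2\vartheta-1)$ as long as $r_{k+1}>0$. Hence $r_k=O(k^{-1/(2\vartheta-1)})$. ∎

## 5 Counterexamples

In both examples $l=m=1$, there is no inertia, and $\phi_1=\phi_2=\frac12|\cdot|^2$. Thus $\theta=1$, and (1.2) reads $L+2\sqrt{10W}<1$.

To contradict [1, Theorem 4.1], we must also check the remaining parts of [1, Definition 3.4]. With $\Gamma_k=\sqrt{\Upsilon_k}$, these require that $\mathbb E\Upsilon_k,\mathbb E\Gamma_k\to0$ whenever $\mathbb Ed_k^2\to0$, and that for some $V_2\ge0$
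$$\mathbb E_k\big[\|\varepsilon_k^x\|+\|\varepsilon_k^y\|\big]\le\Gamma_k+V_2(\mathbb E_kd_{k+1}+d_k+d_{k-1}+d_{k-2}). \tag{5.1}$$

### 5.1 Variance reduction alone does not give convergence

Let $\kappa=10^4$, $n=\kappa^{3/2}=10^6$, $H_i=0$ and $g=0$. Let $f(x)=-\frac12(1-\frac1\kappa)x^2$ on $[0,1]$, and $f=+\infty$ elsewhere. Then $\Phi$ is semialgebraic, is bounded below, and has KŁ exponent $\frac12$. The algorithm becomes
$$x_{k+1}=\operatorname{proj}_{[0,1]}\big(\kappa(x_k-\varepsilon_k^x)\big),\qquad y_{k+1}=y_k-\varepsilon_k^y.$$
Put $r_k=\frac1{4\kappa(k+1)}$, $s_k=\sin(r_0+\dots+r_{k-1})$ and $z_0=(r_0,0)$. At iteration $k$, draw $i_k$ uniformly from $\{1,\dots,n\}$. Until the first time that $x_k>1/\kappa$, use the errors
$$\varepsilon_k^y=s_k-s_{k+1},\qquad\varepsilon_k^x=\begin{cases}x_k-r_{k+1}/\kappa,&i_k\ne n,\\0,&i_k=n.\end{cases}$$
From that time on, use exact gradients. The iterates stay in $[0,1]\times[-1,1]$.

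Before that time, $y_k=s_k$, and $x_{k+1}$ equals $r_{k+1}$ if $i_k\ne n$ and $\kappa x_k$ if $i_k=n$. In particular $x_k\ge r_k$, so both errors have modulus at most $x_k$. On the other hand, $d_{k+1}\ge(\kappa-1)x_k$ when $i_k=n$. Hence (3.1) and (5.1) hold with
$$\Upsilon_k=0,\qquad V_\Upsilon=0,\qquad\rho=1,\qquad V_1=\frac{2n}{(\kappa-1)^2}<0.0201,\qquad V_2=\frac{2n}{\kappa-1}.$$
Since $2\sqrt{10W}<0.9$, conditions (1.2) and (4.5) hold with $L=0.01$. All hypotheses of [1, Theorem 4.1] are satisfied.

The level $1/\kappa$ can be exceeded only if, for some $k$, we have $i_k=\dots=i_{k+j-1}=n$, where $j$ is the least integer with $\kappa^jr_k>1/\kappa$. For fixed $k$, this has probability $(\kappa^{-j})^{3/2}<(\kappa r_k)^{3/2}$. Moreover,
$$\sum_{k\ge0}(\kappa r_k)^{3/2}=\frac18\sum_{k\ge1}k^{-3/2}<\frac12.$$
So, with probability greater than $\frac12$, we have $0<x_k\le1/\kappa$ and $y_k=s_k$ for all $k$. On this event no iterate is critical, and $y_k$ accumulates at every point of $[-1,1]$. The expected length is infinite, and $z_k$ does not converge even in probability. Both parts of [1, Theorem 4.1] fail, and the word "strongly" cannot be removed from our Theorem 4.1.

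### 5.2 The step size must depend on the exponent

Given any $L,V>0$, we construct a semialgebraic problem and a strongly variance-reduced estimator with $W=V$ for which the expected length is infinite.

*The problem.* Let $n=1$, and let $f$ and $g$ be the indicator function of $[-1,1]$. Choose a semialgebraic $C^2$ function $h$ with $h=1$ on $(-\infty,0]$ and $h=-1$ on $[1,\infty)$. For even $\nu\ge4$, choose a semialgebraic $C^2$ function $\sigma$ that equals $y^\nu$ near $0$, is positive for $y\ne0$, and satisfies $\sigma,|\sigma'|,|\sigma''|\le1$. Put
$$H(x,y)=c\,\sigma(y)^2h\big(x/\sigma(y)\big),\qquad H(x,0)=0.$$
On $s>0$, the function $s^2h(x/s)$ has bounded Hessian and gradient $O(s)$. Hence $\nabla H$ is $L$-Lipschitz for some $c>0$ that does not depend on $\nu$. Fix this $c$, and then fix $\nu\ge32/(cV)$.

Write $\eta(y)=2c\nu y^{2\nu-2}$ and $\eta_k=\eta(y_k)$. Start at $(0,y_0)$, where $y_0\in(0,\frac12)$ is so small that
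$$\sigma(y)=y^\nu\ \text{ on }[0,2y_0],\qquad\eta(y_0)\le\frac1{4\nu},\qquad(2\nu y_0^{\nu-1})^2\le\frac V2.$$

*The estimator.* The $y$-gradient is always exact. The $x$-gradient is exact from the first time that $y_k>y_0$. Before that time, we choose $\widetilde\nabla_x=x_k-x_{k+1}$ to realize one of two modes:
$$\text{down: }\ x_{k+1}=0,\ \ y_{k+1}=(1-\eta_k)y_k;\qquad\text{up: }\ x_{k+1}=2y_k^\nu,\ \ y_{k+1}=(1+\eta_k)y_k.$$
Let $r_j=y_0/(10j)$. Round $j=1,2,\dots$ begins in the down mode. At the start of a step, the mode switches with probability $2\eta_k$ if it is down and $y_k\le r_j$, or if it is up and $y_k\ge2r_j$. Otherwise it is kept. The switch back to down ends the round.

The bound on $\eta$ gives $y_k^i\le2y_{k-1}^i$ for $0\le i\le2\nu$. Hence $x_k=0$ or $x_k\ge y_k^\nu$, so that $\nabla_xH(z_k)=0$ and $e_k=|x_{k+1}-x_k|$. Without a switch, $e_k\le2\nu y_0^{\nu-1}d_k$. With a switch, $e_k\le2y_k^\nu$. Also $e_0=0$, and $\eta_ky_k\le2\eta_{k-1}y_{k-1}\le2d_k$ for $k\ge1$. Therefore, for $k\ge1$,
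$$\mathbb E_ke_k^2\le\frac V2d_k^2+8\eta_ky_k^{2\nu}=\frac V2d_k^2+\frac4{c\nu}(\eta_ky_k)^2\le Vd_k^2.$$
The estimator is thus strongly variance-reduced with $\Upsilon_k=Vd_k^2$, $V_1=0$, $V_\Upsilon=V$ and $\rho=1$. The remaining conditions of [1] hold with $V_2=0$.

*The length.* Every down phase ends almost surely, since an endless one would have $y_k\to0$ and hence $\sum\eta_k=\infty$. In the up phase of round $j$, switching first becomes possible at a point $y_k\le4r_j$. The probability of passing $y_0$ without a switch is therefore at most
$$\prod(1-2\eta_k)\le\prod(1+\eta_k)^{-2}\le(4r_j/y_0)^2=0.16\,j^{-2},$$
where the products run over the steps from that point to the passage. These bounds sum to less than $\frac12$. So, with probability greater than $\frac12$, every round is completed. On this event no iterate is critical, because $\nabla_yH(z_k)\ne0$, and the length is at least $\sum_jr_j=\infty$.

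## 6 Conclusion

Finite expected length of STiBPALM follows from a descent estimate, the pointwise KŁ inequality, and Jensen's inequality for the function of Lemma 2.2. The statement in [1] is false for general variance-reduced estimators, and neither the stronger definition nor the dependence on the exponent can be dropped from Theorem 4.1.

The counterexamples use specially designed estimators. For SAGA and SARAH themselves, Theorem 4.1 covers every semialgebraic objective under (4.5). We have not determined whether the step size of [1] suffices for these two estimators outside the ranges in Remark 4.1.

## Appendix

The following computations prove Proposition 3.1. They adapt the standard variance bounds of [1, 4] to the positive parts. Put $w_k=(u_k,v_k)$. We have
$$u_{k+1}-u_k=(1+\gamma_{1,k+1})(x_{k+1}-x_k)+(\gamma_{2,k+1}-\gamma_{1k})(x_k-x_{k-1})-\gamma_{2k}(x_{k-1}-x_{k-2}),$$
and likewise for $v$. By Cauchy–Schwarz, $\|w_{k+1}-w_k\|^2\le GS_k$.

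### A SAGA variance bound

Let
$$\Upsilon_k=\frac{L^2}{bn}\sum_{i=1}^n\|w_k-(\varphi_k^i,\xi_k^i)\|^2.$$
A uniform minibatch average of vectors $g_1,\dots,g_n$ has variance at most $\frac1{bn}\sum_i\|g_i\|^2$. Apply this to each block, conditioning also on $I_k^x$ for the second. Assumption 3.1(ii) then gives $\mathbb E_ke_k^2\le\Upsilon_k$.

Let $\Upsilon_k'\ge0$ be the same expression as $\Upsilon_k$, with the updated points $(\varphi_{k+1}^i,\xi_{k+1}^i)$. Each stored point is replaced with probability $b/n$, so $\mathbb E_k\Upsilon_k'=(1-b/n)\Upsilon_k$. On every outcome, Young's inequality gives
$$\Upsilon_{k+1}\le\Big(1+\frac b{2n}\Big)\Upsilon_k'+\frac{L^2}b\Big(1+\frac{2n}b\Big)GS_k.$$
Since $(1+\frac b{2n})(1-\frac bn)\le1-\frac b{2n}$, the strong form of (3.1) holds with $V_1=0$, $V_\Upsilon=3nL^2G/b^2$ and $\rho=b/(2n)$. ∎

### B SARAH variance bound

**Lemma B.1.** *Let $\varepsilon$ be a fixed vector, and let $\zeta$ satisfy $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2\le\sigma^2$ and $\|\zeta\|\le2\sigma$. Then*
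$$\mathbb E\big[(\|\varepsilon+\zeta\|^2-5s)_+\big]\le\|\varepsilon\|^2+\sigma^2-s\qquad(0\le s\le\sigma^2).$$

*Proof.* The left side is convex in $s$, so it suffices to check the endpoints. The case $s=0$ is clear. For $s=\sigma^2$, we have $\|\varepsilon+\zeta\|^2-5\sigma^2\le Z:=\|\varepsilon\|^2-\sigma^2+2\langle\varepsilon,\zeta\rangle$. Since $\mathbb EZ^2\le(\|\varepsilon\|^2+\sigma^2)^2$, we get $\mathbb E[Z_+]=\frac12(\mathbb EZ+\mathbb E|Z|)\le\|\varepsilon\|^2$. ∎

Put $\Upsilon_0=0$ and, for $k\ge1$,
$$\Upsilon_k=\Big(1-\frac1p\Big)\big(e_{k-1}^2+M^2\|w_k-w_{k-1}\|^2+M^2\|y_k-y_{k-1}\|^2\big).$$
Condition on the first $k$ iterations and on the event that iteration $k$ does not use exact gradients. Then $\varepsilon_k^x-\varepsilon_{k-1}^x$ is a centered minibatch average of vectors of norm at most $M\|(u_k,y_k)-(u_{k-1},y_{k-1})\|$. So the conditional mean of $\|\varepsilon_k^x\|^2$ is at most
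$$\|\varepsilon_{k-1}^x\|^2+M^2\|u_k-u_{k-1}\|^2+M^2\|y_k-y_{k-1}\|^2.$$
After conditioning also on $I_k^x$, Lemma B.1 applies to $\varepsilon=\varepsilon_{k-1}^y$ and $\zeta=\varepsilon_k^y-\varepsilon_{k-1}^y$, with
$$s=M^2\|x_{k+1}-x_k\|^2,\qquad\sigma^2=s+M^2\|v_k-v_{k-1}\|^2.$$
When exact gradients are used, $e_k=0$. Altogether, $N_k=(e_k^2-5M^2\|x_{k+1}-x_k\|^2)_+$ satisfies $\mathbb E_kN_k\le\Upsilon_k$. On every outcome,
$$e_k^2\le N_k+5M^2S_k,\qquad\Upsilon_{k+1}\le\Big(1-\frac1p\Big)\big(N_k+(5+G)M^2S_k\big).$$
Thus the strong form of (3.1) holds with $V_1=5M^2$, $V_\Upsilon=(1-\frac1p)(5+G)M^2$ and $\rho=1/p$. ∎
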